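\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\B}{\mathcal B}
\newcommand{\PP}{\mathscr P}
\newcommand{\fq}{\mathbb F_q}
\newcommand{\mr}{\mathsf{minrk}_q}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\ol}{\overline}

\begin{document}

\title{Min-Ranks over Finite Fields of Graphs with a Given Nested Tree Structure: An Algorithm and a Dichotomy}
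\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The min-rank of a graph is the length of an optimal scalar linear index code, and it is NP-hard to compute. Dau and Chee (2013) computed it in polynomial time for graphs glued from tractable pieces along bridges, with boundedly many connectors per piece. Perles and Weinstein (2026) did so when the graph or its complement has bounded treewidth.

We give an algorithm for a family that properly contains all of these. A \emph{$(k,\ell)$-nested tree structure} is a recursive bipartition of the vertex set in which the neighborhoods across each cut, after $k$ vertices are deleted, form a chain of length at most $\ell$. For a fixed finite field and fixed $k$ and $\ell$, we compute in polynomial time the min-rank of every graph or digraph whose blocks either lie in a tractable hereditary family or are given with such a structure. For undirected graphs and $\ell=1$, the structure need not be given.

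The chain condition cannot be relaxed. If the cuts may consist of two disjoint complete bipartite graphs, then the problem is NP-hard for some constant $k$, over every fixed finite field. In particular, min-rank is NP-hard on graphs of bounded clique-width.
\end{abstract}

\section{Introduction}

\subsection{Background}

In index coding \cite{BK}, a sender broadcasts to $n$ receivers. Each receiver wants one message and already knows some of the others, and a digraph records who knows what. Bar-Yossef \emph{et al.}~\cite{BBJK} showed that the least length of a scalar linear solution is the min-rank of this digraph, a parameter that goes back to Haemers~\cite{Haemers}. Peeters~\cite{Peeters} proved that it is NP-complete to decide whether a graph has min-rank at most three. Polynomial time algorithms are known for perfect graphs \cite{BBJK,GLS} and for outerplanar graphs \cite{BL}.

Dau and Chee~\cite{DC} found a way to build new tractable families from old ones. They take pieces from hereditary families with efficiently computable min-ranks and join them by single edges along a rooted tree. Their algorithm is polynomial when each piece meets its children in a bounded number of vertices, or in a logarithmic number if the tree is given. They asked about more connectors, about several edges between two pieces, and about digraphs.

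Recently, Perles and Weinstein~\cite{PW} computed the min-rank over $\fq$ in time $q^{(w+1)^2}n^{O(1)}$ from a tree decomposition of width $w$ of a graph, of its complement, or of the graph underlying a digraph. The methods of \cite{DC} and \cite{PW} both depend on small vertex separators, through which only a bounded number of symbols can pass.

\subsection{Our Contribution}

We compute min-ranks across cuts through which arbitrarily many symbols can pass. Throughout, the field $\fq$ is finite and fixed. Roughly, a cut is \emph{$(k,\ell)$-nested} if, after at most $k$ vertices are deleted, the neighborhoods across it form a chain with at most $\ell$ nonempty members. A \emph{$(k,\ell)$-nested tree structure} splits the vertex set recursively along such cuts. The deleted vertices may change from one cut to the next. Our results are as follows.

\begin{enumerate}
\item For fixed $k$ and $\ell$, the min-rank of a digraph can be computed in polynomial time if each of its blocks either lies in a tractable hereditary family or is given with a $(k,\ell)$-nested tree structure (Theorem~\ref{thm:main}).

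\item For undirected graphs and $\ell=1$, no structure has to be given (Corollary~\ref{cor:free}). This case already contains the graphs of bounded treewidth, their complements, and distance-hereditary graphs with $k$ arbitrary vertices added. It also contains the graphs of \cite{DC} with no bound on the number of connectors.

\item For some constant $k$, the problem is NP-hard on undirected graphs given with a decomposition whose cuts, after $k$ deletions, consist of at most two disjoint complete bipartite graphs (Theorem~\ref{thm:hard}). This yields a dichotomy for undirected graphs given with a decomposition whose cuts are blow-ups of a fixed bipartite pattern, up to $k$ vertices. Unless $\mathrm P=\mathrm{NP}$, the problem is polynomial for every $k$ exactly when the pattern has nested neighborhoods (Corollary~\ref{cor:dichotomy}).
\end{enumerate}

The first two items answer Open Problems I and IV of \cite{DC}. We also settle the $2$-multiplicity case of their Open Problem III when the pieces are perfect, outerplanar, or of bounded order. The third item shows that min-rank is NP-hard at bounded clique-width. In contrast, the independence number and the clique cover number, which bound it from below and above, are both polynomial there \cite{CMR,EGW}. Our running time is doubly exponential in $k$, so the algorithm of \cite{PW} remains faster on the graphs that it covers.

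Several ingredients are borrowed. We use the duality between index codes and storage codes \cite{Maz,SD}. The deleted vertices are handled by recording their values and partial sums, as is done for separators in \cite{PW}. Indexing a table by what is expected from the other side of a cut is a standard device \cite{BTV}. The new step is to describe the rest of a cut by a pair of flags of subspaces, and to merge two tables by listing the possible positions of three flags. Sources for individual lemmas are given where they appear.

\subsection{Organization}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:minrank} recalls three descriptions of the min-rank. The algorithms are in Section~\ref{sec:nested}. The hardness result and the dichotomy are in Section~\ref{sec:hard}. Section~\ref{sec:open} lists open problems.

\section{Notation and Definitions}
\label{sec:notation}

Let $[n]=\{1,\dots,n\}$. Vectors are columns, $\spn{\cdot}$ denotes linear span, $e_i$ is a unit vector, and $e_{ij}=e_ie_j\tr$. A \emph{flag of length $L$} is a sequence of subspaces $0=F_0\subseteq F_1\subseteq\dots\subseteq F_L$. Equalities are allowed, and $F_L$ need not be the whole space.

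A digraph $\G=(V,E)$ has no loops, $n=|V|$, and $N(v)$ is the set of out-neighbors of $v$. A \emph{graph} is undirected, and we regard each edge as two opposite arcs. For $X\subseteq V$ put $\ol X=V\setminus X$. The \emph{blocks} of a graph are its maximal connected subgraphs that have no cut vertex. The blocks of a digraph are the subdigraphs induced by the blocks of its underlying graph.

A \emph{decomposition tree} of $\G$ is a rooted binary tree whose nodes are nonempty subsets of $V$. The root is $V$, the leaves are the singletons, and every non-leaf node is the disjoint union of its two children.

As in \cite{DC}, $\PP$ denotes a fixed finite collection, possibly empty, of families of graphs or digraphs with the following properties.
\begin{enumerate}
\item[(P1)] The families are hereditary, that is, closed under deleting vertices.
\item[(P2)] Membership can be tested in polynomial time.
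\item[(P3)] Min-ranks of members over $\fq$ can be computed in polynomial time.
\end{enumerate}
We write $\G\in\PP$ if $\G$ lies in one of the families.

\section{Three Descriptions of the Min-Rank}
\label{sec:minrank}

\begin{definition}[\cite{Haemers}]
A matrix $M\in\fq^{V\times V}$ \emph{fits} $\G$ if its diagonal entries are nonzero and $M_{vv'}=0$ whenever $v'\notin N(v)\cup\{v\}$. The least rank of such a matrix is $\mr(\G)$.
\end{definition}

The min-rank is additive over disjoint unions and does not increase when arcs are added. Deleting a vertex lowers it by zero or one.

A \emph{storage code of dimension $d$} is a map $\gamma:V\to\fq^d$ such that $\spn{\gamma(V)}=\fq^d$ and $\gamma(v)\in\spn{\gamma(N(v))}$ for every $v$.

\begin{lemma}[\cite{Maz,SD}]
\label{lem:storage}
The largest dimension of a storage code is $n-\mr(\G)$.
\end{lemma}
\begin{proof}
Let $C$ be the $n\times d$ matrix with rows $\gamma(v)\tr$. The two conditions say that $\rk C=d$ and that $MC=0$ for some $M$ that fits $\G$.
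\end{proof}

The rank-one idempotent matrices are those of the form $uw\tr$ with $w\tr u=1$. Two of them, $uw\tr$ and $u'{w'}\tr$, are \emph{orthogonal} if both of their products vanish, that is, if $w\tr u'={w'}\tr u=0$. An \emph{$r$-representation} of a graph assigns a rank-one idempotent $E_v=u_vw_v\tr\in\fq^{r\times r}$ to each vertex, so that distinct nonadjacent vertices receive orthogonal idempotents.

\begin{lemma}[cf.\ \cite{Peeters}]
\label{lem:rep}
A graph $\G$ has an $r$-representation if and only if $\mr(\G)\le r$. If $I$ is an independent set of size $r$, then every $r$-representation is conjugate to one with coordinates indexed by $I$ and $E_i=e_{ii}$ for $i\in I$. In that representation, $u_v(i)=w_v(i)=0$ whenever $v\ne i$ is not adjacent to $i$.
\end{lemma}
\begin{proof}
Scale a fitting matrix to have unit diagonal. It has rank at most $r$ exactly when it can be written as $(w_v\tr u_{v'})_{v,v'}$ with vectors in $\fq^r$. The families $(u_i)_{i\in I}$ and $(w_i)_{i\in I}$ are dual bases, which gives the remaining claims.
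\end{proof}

\section{On Min-Ranks of Digraphs with Nested Tree Structures}
\label{sec:nested}

\subsection{Nested Tree Structures}

\begin{definition}
Let $S$ and $S'$ be disjoint sets of vertices. We say that $S'$ \emph{sees $S$ in $\ell$ levels} if the nonempty sets among $N(v)\cap S$, $v\in S'$, form a chain under inclusion with at most $\ell$ distinct members. A set $Z$ is an \emph{$\ell$-witness} for $X\subseteq V$ if each of $X\setminus Z$ and $\ol X\setminus Z$ sees the other in $\ell$ levels. A \emph{$(k,\ell)$-nested tree structure} is a decomposition tree in which every node has an $\ell$-witness of size at most $k$. A digraph that has such a structure is \emph{$(k,\ell)$-nested}.
\end{definition}

\begin{example}
\label{ex:threshold}
Let $k\ge1$. Give each of the vertices $v_1,\dots,v_n$ two labels $a_i,b_i\in\{0,\dots,\ell\}$. For $j-i>k$, join $v_i$ and $v_j$ exactly when $a_i+b_j>\ell$. For $0<j-i\le k$, decide arbitrarily. The prefixes $\{v_1,\dots,v_i\}$ and the singletons form a $(k,\ell)$-nested tree structure. The last $k$ vertices of a prefix are a witness for it.
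\end{example}

\begin{remark}
\label{rem:classes}
A $(k,\ell)$-nested tree structure restricts to every induced subdigraph, and it is $(k,\ell+1)$-nested for the complement. Adding a vertex with arbitrary neighbors raises $k$ by at most one.

A graph of treewidth $w$ has a decomposition tree with no matching of size $w+2$ across any cut \cite{Vat}. By K\H{o}nig's theorem it is $(w+1,0)$-nested, so its complement is $(w+1,1)$-nested. In the same way, graphs of split-matching width at most $k$, in the sense of S{\ae}ther and Telle~\cite{ST}, are $(k,1)$-nested. These include the distance-hereditary graphs for $k=1$.

For a simple graph outside the earlier families, take $K_{t,t}$ with $t\ge3$ and join the ends of one edge by a new path of length four. The result is $(3,1)$-nested and $2$-connected. It is neither perfect nor outerplanar, and both it and its complement have treewidth at least $t-1$.
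\end{remark}

Our main result is the following.

\begin{theorem}
\label{thm:main}
Fix $q$, $k$, $\ell$, and a collection $\PP$ satisfying (P1)--(P3). Let $\G$ be a digraph in which every block either belongs to $\PP$ or is given with a $(k,\ell)$-nested tree structure. Then $\mr(\G)$ can be computed in polynomial time.
\end{theorem}

Most of the work goes into the case of a single block, which the next theorem covers.

\begin{theorem}
\label{thm:nested}
Given a digraph $\G$ and a $(k,\ell)$-nested tree structure of it, one can compute $\mr(\G)$ in time $f(q,k,\ell)\,n^{O((\ell+1)^3)}$, where $f$ is a computable function.
\end{theorem}

\subsection{Flags with Marked Vectors}

Fix $L\ge1$. A \emph{$t$-flag configuration with $m$ marks} consists of an $\fq$-space $W$ of dimension at most $n$, flags $F^1,\dots,F^t$ of length $L$ in $W$, and $m$ marked vectors of $W$. We view the marks as a linear map $\mu:\fq^m\to W$. An isomorphism of configurations is a linear bijection that respects each flag member and each mark. The \emph{profile} of a configuration lists the pairs
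\[
\big(\codim S,\ \mu^{-1}(S)\big),\qquad S=F^1_{i_1}+\dots+F^t_{i_t},
\]
indexed by $(i_1,\dots,i_t)\in\{0,\dots,L\}^t$. Put
\[
\Gamma=\big((n+1)\,q^{(m+1)^2}\big)^{(L+1)^2}.
\]

Without marks, the next lemma is the Bruhat decomposition. The orbits for two flags and one line or vector are described in \cite{MWZ,Travkin}.

\begin{lemma}
\label{lem:two}
Two-flag configurations with the same profile are isomorphic. A list that meets every isomorphism class can be produced in time $\Gamma^{O(1)}$.
\end{lemma}
\begin{proof}
Call the flags $A$ and $B$. Any two flags have a common adapted basis. Hence $W=\bigoplus_{p\in[L+1]^2}W_p$, where $A_i$ is the sum of the $W_p$ with $p_1\le i$, and $B_j$ is the sum of those with $p_2\le j$. Order $[L+1]^2$ coordinatewise. For $p=(i,j)$,
\[
W/(A_{i-1}+B_{j-1})\cong\bigoplus_{p'\ge p}W_{p'}.
\]
So the profile determines every $\dim W_p$. We may therefore assume that the two configurations share $W$, $A$ and $B$, and have marks $\mu$ and $\mu'$.

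Write the $W_p$-component of $\mu$ as a matrix $\mu_p$ with $m$ columns. Let $R_p$ be the span of the rows of all $\mu_{p'}$ with $p'\ge p$. This is the annihilator of $\mu^{-1}(A_{i-1}+B_{j-1})$, so it is the same for $\mu$ and $\mu'$. The same is then true of $R_{>p}=\sum_{p'>p}R_{p'}$. Thus $\mu_p$ and $\mu'_p$ have equally many rows, and their rows span the same space modulo $R_{>p}$. It follows that
\[
\mu'_p=g_{pp}\,\mu_p+\sum_{p'>p}g_{pp'}\,\mu_{p'}
\]
for some matrices $g_{pp'}$ with $g_{pp}$ invertible. These blocks form an invertible block triangular map $g$ with $g\mu=\mu'$. It sends $W_{p'}$ into $\bigoplus_{p\le p'}W_p$, so it preserves both flags.

For the list, change the basis of each $W_p$ so that only the first $m$ rows of $\mu_p$ can be nonzero. This leaves at most $(n+1)q^{m^2}$ choices for each $p$.
\end{proof}

For three flags, the profile no longer determines the isomorphism class. However, we only need to know which profiles occur. For complex flags without marks, that question has a simple answer for three flags \cite{SSV}, and this answer fails for four \cite{BV}. The next lemma deals with finite fields and marks.

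\begin{lemma}
\label{lem:three}
The profiles of all three-flag configurations with $m$ marks can be listed in time $\Gamma^{O(L)}$.
\end{lemma}
\begin{proof}
A two-flag configuration has a quotient by any subspace, obtained by taking the images of its flags and marks. For two-flag profiles, write $\pi\to\pi'$ if some configuration with profile $\pi$ has a quotient with profile $\pi'$ by a subspace of dimension at most one. By Lemma~\ref{lem:two}, \emph{every} configuration with profile $\pi$ then has such a quotient. To compute this relation, list the two-flag configurations with $m+1$ marks, and compare forgetting the last mark with dividing by its span.

A three-flag profile is a sequence $(\pi_0,\dots,\pi_L)$, where $\pi_h$ is the profile of the quotient of $(W,F^1,F^2,\mu)$ by $F^3_h$. Refining $F^3$ shows that $\pi_h$ is reachable from $\pi_{h-1}$ along $\to$ for each $h\in[L]$.

Conversely, suppose that a sequence of two-flag profiles has this property. Start with any configuration with profile $\pi_0$ and follow the paths, taking one quotient at each step. Let $F^3_h$ be the kernel of the composite quotient map on arrival at $\pi_h$. This realizes the sequence. So it suffices to test reachability for each of at most $\Gamma^{L+1}$ sequences.
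\end{proof}

\subsection{A Polynomial Time Algorithm for a Given Nested Tree Structure}

We now prove Theorem~\ref{thm:nested}. We may assume that $1\le k<n$. Put $L=\ell+1$. The first step is to choose witnesses that fit together along the tree.

Let $X$ be a node. Two vertices on the same side of the cut $(X,\ol X)$ are \emph{twins} if they have the same out-neighbors and the same in-neighbors on the other side. Let $Z_X=Z_{\ol X}$ be the union of the twin classes of size at most $k$. This set is computable in polynomial time.

\begin{lemma}
\label{lem:witness}
\begin{enumerate}
\item[(a)] The set $Z_X$ is an $\ell$-witness for $X$, and its size is at most $s=k\big(k+2\cdot4^k(\ell+1)^2\big)$.
\item[(b)] Let $X$ have children $X_1,X_2$, and put $X_3=\ol X$. Then $X_a\cap Z_{X_b}\subseteq Z_{X_a}$ for all $a,b\in[3]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $Z$ be an $\ell$-witness of size at most $k$. In $\G-Z$, the vertices on one side have at most $\ell+1$ distinct out-neighborhoods across the cut. They also have at most $\ell+1$ distinct in-neighborhoods across it, since an in-neighborhood is determined by which members of the chain contain the vertex. There are at most $4^k$ ways to be joined to $Z$. So there are at most $k+2\cdot4^k(\ell+1)^2$ twin classes, which bounds $|Z_X|$.

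Each $v\notin Z_X$ has a twin $v^*\notin Z$. If $v,x\notin Z_X$ are on opposite sides, then $x\in N(v)$ exactly when $x^*\in N(v^*)$. So the neighborhoods across the cut in $\G-Z_X$ are preimages, under $x\mapsto x^*$, of neighborhoods across the cut in $\G-Z$. On each side they therefore form a chain with at most $\ell$ nonempty members.

(b) Let $a\ne b$ and $v\in X_a$. Since $X_b\subseteq\ol{X_a}$, the twin class of $v$ for the cut at $X_a$ is contained in its twin class for the cut at $X_b$.
\end{proof}

Let $S$ be either side of the cut at a node. List the empty set and the sets $N(v)\cap(S\setminus Z_S)$, for $v\in\ol S\setminus Z_S$, as
\[
\varnothing=S^0\subseteq S^1\subseteq\dots\subseteq S^\ell,
\]
repeating the last set if necessary. Put $S^L=S$. For $v\in\ol S\setminus Z_S$, let $\lev_S(v)$ be the least $j$ with $N(v)\cap(S\setminus Z_S)=S^j$.

\paragraph{States.}
A \emph{state} at a node $X$ is a two-flag configuration
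\[
\sigma=\big(W,A,B,(\gamma_z,p_z)_{z\in Z_X}\big).
\]
The intended meaning is as follows. The space $A_j$ is spanned by what $X^j$ stores, and $B_j$ by what $\ol X^{\,j}$ stores. The vertex $z$ stores $\gamma_z$, and its neighbors across the cut contribute $p_z$ to its recovery. Accordingly, the set of vectors offered to $x\in X$ from outside is
\[
O_\sigma(x)=
\begin{cases}
\{p_x\},&x\in Z_X,\\
B_{\lev_{\ol X}(x)}+\spn{\gamma_z: z\in N(x)\cap\ol X\cap Z_X},&x\notin Z_X.
\end{cases}
\]
The state is \emph{feasible} if some map $\gamma:X\to W$, with $\gamma(z)=\gamma_z$ for $z\in X\cap Z_X$, satisfies
\begin{enumerate}
\item[(F1)] $A_j=\spn{\gamma(X^j)}$ for $j\in[L]$;
\item[(F2)] $p_z\in\spn{\gamma(N(z)\cap X)}$ for $z\in Z_X\setminus X$;
\item[(F3)] $\gamma(x)\in\spn{\gamma(N(x)\cap X)}+O_\sigma(x)$ for $x\in X$.
\end{enumerate}
We then say that $\gamma$ \emph{realizes} $\sigma$. Feasibility is invariant under isomorphism. By Lemma~\ref{lem:two}, it depends only on the profile of $\sigma$.

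\paragraph{Junctions.}
Let $X$ have children $X_1,X_2$. Put $X_3=\ol X$, $Z_a=Z_{X_a}$, and $Z_*=Z_1\cup Z_2\cup Z_3$. By Lemma~\ref{lem:witness}(b),
\begin{equation}
\label{eq:coherent}
X_a\cap Z_*=X_a\cap Z_a\qquad(a\in[3]).
\end{equation}
For $\{a,b,c\}=[3]$ and $0\le i\le L$, there are indices $j$ and $h$ such that
\begin{equation}
\label{eq:levels}
\ol{X_a}^{\,i}=X_b^j\cup X_c^h\cup\big(\ol{X_a}^{\,i}\cap Z_*\big).
\end{equation}
We choose them as follows. For $i=L$, take $j=h=L$. For $i\le\ell$, take $j=h=0$ if the left side is empty. Otherwise the left side is $N(v)\setminus(X_a\cup Z_a)$ for some $v\in X_a\setminus Z_a$. By \eqref{eq:coherent}, $v\notin Z_*$, and the part of this set outside $Z_*$ is $X_b^j\cup X_c^h$ with $j=\lev_{X_b}(v)$ and $h=\lev_{X_c}(v)$. Since levels are least indices, $j$ and $h$ do not depend on the choice of $v$, and they are nondecreasing in $i$.

A \emph{junction} at $X$ is a three-flag configuration with flags $F^1,F^2,F^3$ and marks
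\[
\gamma_z\quad(z\in Z_*),\qquad p_{z,b}\quad(b\in[3],\ z\in Z_*\setminus X_b).
\]
There are at most $9s$ marks. For $v\notin X_b$ put
\[
O_b(v)=
\begin{cases}
\{p_{v,b}\},&v\in Z_b,\\
F^b_{\lev_{X_b}(v)}+\spn{\gamma_z:z\in N(v)\cap X_b\cap Z_*},&v\notin Z_b.
\end{cases}
\]
The junction is \emph{admissible} if $p_{z,b}\in O_b(z)$ for all $b\in[3]$ and $z\in Z_*\setminus X_b$. With $j$ and $h$ as in \eqref{eq:levels}, define flags $\ol F^a$ and vectors $p^a_z$ by
\[
\ol F^a_i=F^b_j+F^c_h+\spn{\gamma_z:z\in\ol{X_a}^{\,i}\cap Z_*},
\qquad
p^a_z=\begin{cases}p_{z,a},&z\notin X_a,\\ p_{z,b}+p_{z,c},&z\in X_a.\end{cases}
\]
The junction \emph{induces} the following states at $X_1$, $X_2$ and $X$:
\[
\sigma_a=\big(W,F^a,\ol F^a,(\gamma_z,p^a_z)_{z\in Z_a}\big)\quad(a=1,2),
\qquad
\sigma=\big(W,\ol F^3,F^3,(\gamma_z,p^3_z)_{z\in Z_3}\big).
\]

\begin{lemma}
\label{lem:join}
A state at $X$ is feasible if and only if it is induced by an admissible junction whose states $\sigma_1$ and $\sigma_2$ are feasible.
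\end{lemma}
\begin{proof}
In this proof $\{a,b\}=\{1,2\}$. For every junction, the definitions and \eqref{eq:coherent} give
\begin{equation}
\label{eq:offers}
O_\sigma(x)=O_3(x)\quad(x\in X),\qquad
O_{\sigma_a}(x)=O_b(x)+O_3(x)\quad(x\in X_a\setminus Z_a).
\end{equation}
In the second identity, each side is the sum of $F^b_{\lev_{X_b}(x)}$, $F^3_{\lev_{X_3}(x)}$, and the span of the $\gamma_z$ with $z\in N(x)\cap(Z_*\setminus X_a)$. If the junction is admissible, we also have
\[
O_{\sigma_a}(x)=\{p_{x,b}+p_{x,3}\}\subseteq O_b(x)+O_3(x)\qquad(x\in X_a\cap Z_a).
\]

Suppose that the junction is admissible and that $\sigma_1$ and $\sigma_2$ are feasible. Combine their realizations into one map $\gamma$ on $X$. By \eqref{eq:coherent}, $\gamma(z)=\gamma_z$ for all $z\in X\cap Z_*$. Conditions (F1) and (F2) for $\sigma_b$ give
\begin{equation}
\label{eq:honest}
O_b(v)\subseteq\spn{\gamma(N(v)\cap X_b)}\qquad(v\notin X_b).
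\end{equation}
Now (F1) for $\sigma$ follows from \eqref{eq:levels}. For $z\in Z_3\setminus X$ we have $p^3_z\in O_1(z)+O_2(z)$, so \eqref{eq:honest} gives (F2). For $x\in X_a$,
\[
\gamma(x)\in\spn{\gamma(N(x)\cap X_a)}+O_b(x)+O_3(x)\subseteq\spn{\gamma(N(x)\cap X)}+O_\sigma(x),
\]
which is (F3).

Conversely, let $\gamma$ realize a state $\sigma=(W,A,B,(\gamma_z,p_z)_{z\in Z_3})$. Put $F^a_j=\spn{\gamma(X_a^j)}$ for $a=1,2$, and put $F^3=B$. For $z\in Z_*\cap X$ put $\gamma_z=\gamma(z)$. The other vertices of $Z_*$ lie in $Z_3$, so their marks $\gamma_z$ are already given. Choose the remaining marks as follows.
\begin{itemize}
\item For $z\in Z_*\cap X_3$, use (F2) to write $p_z=p_{z,1}+p_{z,2}$ with $p_{z,b}\in\spn{\gamma(N(z)\cap X_b)}$ for $b=1,2$.
\item For $z\in Z_*\cap X_a$, use (F3) to choose $p_{z,b}\in\spn{\gamma(N(z)\cap X_b)}$ and $p_{z,3}\in O_\sigma(z)$ such that $\gamma(z)-p_{z,b}-p_{z,3}\in\spn{\gamma(N(z)\cap X_a)}$. If $z\in Z_3$, this forces $p_{z,3}=p_z$.
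\end{itemize}
By \eqref{eq:levels} and (F1), this junction induces $\sigma$. For $v\notin X_b\cup Z_b$ we have $O_b(v)=\spn{\gamma(N(v)\cap X_b)}$. Together with the first identity in \eqref{eq:offers}, this shows that the junction is admissible.

It remains to check that the restriction of $\gamma$ to $X_a$ realizes $\sigma_a$. Conditions (F1) and (F2) hold by construction, and so does (F3) for $x\in X_a\cap Z_a$. For $x\in X_a\setminus Z_a$, \eqref{eq:offers} gives $O_{\sigma_a}(x)=\spn{\gamma(N(x)\cap X_b)}+O_\sigma(x)$. So (F3) for $\sigma_a$ follows from (F3) for $\sigma$.
\end{proof}

\begin{lemma}
\label{lem:read}
From the profile of a junction, one can decide whether it is admissible and compute the profiles of $\sigma_1$, $\sigma_2$ and $\sigma$ by Gaussian elimination.
\end{lemma}
\begin{proof}
Let $\mu:\fq^m\to W$ be the marks of the junction. The spaces to be examined are the $O_b(z)$ with $z\notin Z_b$ and the sums $F^a_i+\ol F^a_{i'}$. Each has the form $S+\mu(U)$, where $S$ is a sum of one member of each flag and $U\subseteq\fq^m$ is a known subspace. With $K=\mu^{-1}(S)$,
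\[
\mu^{-1}(S+\mu(U))=K+U,\qquad \codim(S+\mu(U))=\codim S-\dim\big((K+U)/K\big).
\]
The first formula decides admissibility. The marks of an induced state are $\mu\Lambda$ for a known matrix $\Lambda$, so the preimages in its profile are the spaces $\Lambda^{-1}(K+U)$.
\end{proof}

\medskip
\noindent\textbf{Algorithm 1.} The algorithm computes a table of profiles for each node, starting from the leaves.

\smallskip
\noindent\textbf{At a leaf $X=\{x\}$.} Here $x\in Z_X$, so a state determines the only candidate for $\gamma$. List the states by Lemma~\ref{lem:two}, test (F1)--(F3), and store the profiles of those that pass.

\smallskip
\noindent\textbf{At any other node.} List the profiles of junctions by Lemma~\ref{lem:three}, and apply Lemma~\ref{lem:read} to each. Store the profile of $\sigma$ whenever the junction is admissible and the profiles of $\sigma_1$ and $\sigma_2$ appear in the tables of $X_1$ and $X_2$.

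\smallskip
\noindent\textbf{Output.} Find the largest $d$ such that the table of the root contains a profile with $\dim W=d$ and $\codim A_L=0$. Return $n-d$.

\begin{proof}[Proof of Theorem~\ref{thm:nested}]
Feasibility depends only on the profile. So, by Lemma~\ref{lem:join} and induction, each table holds exactly the profiles of the feasible states at its node.

At the root all vertices are twins and $n>k$, so $Z_V=\varnothing$. Also $O_\sigma(x)=B_0=0$ for every $x$. Hence a feasible state with $A_L=W$ and $\dim W=d$ exists exactly when a storage code of dimension $d$ does. The output is correct by Lemma~\ref{lem:storage}.

There are $2n-1$ nodes, and each takes time $\big((n+1)q^{(9s+1)^2}\big)^{O((\ell+1)^3)}$.
\end{proof}

\subsection{Gluing the Blocks}

For graphs, the next lemma restates a formula of Berliner and Langberg~\cite{BL}, on which the algorithm of \cite{DC} is also built. We prove it for digraphs. In this form it shows that $\G_2$ alone decides whether $v$ should be deleted from $\G_1$. This makes it unnecessary to examine all subsets of the connectors.

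\begin{lemma}
\label{lem:cut}
Let $\G=\G_1\cup\G_2$, where the digraphs $\G_1$ and $\G_2$ share exactly one vertex $v$. Then
\[
\mr(\G)=\mr(\G_2-v)+
\begin{cases}
\mr(\G_1-v),&\text{if }\mr(\G_2)=\mr(\G_2-v),\\
\mr(\G_1),&\text{otherwise.}
\end{cases}
\]
\end{lemma}
\begin{proof}
Block diagonal matrices give the upper bounds. In the first case, deleting $v$ gives the lower bound. In the second case, let
\[
M=\begin{pmatrix}M_1&*&0\\ *&*&b\tr\\ 0&a&M_2\end{pmatrix}
\]
fit $\G$, where $M_i$ fits $\G_i-v$. Note that $\rk M_1\ge\mr(\G_1)-1$. If $a$ is not in the column space of $M_2$, or $b\tr$ is not in its row space, then $\rk M\ge\rk M_1+\rk M_2+1$, which suffices.

Otherwise write $a=M_2x$ and $b\tr=y\tr M_2$, and put $t=y\tr M_2x$. Let $M'$ be the principal submatrix of $M$ on the vertices of $\G_1$. Elimination gives
\[
\rk M=\rk M_2+\rk(M'-te_{vv}).
\]
If $t=0$, we are done. If $t\ne0$, then $\left(\begin{smallmatrix}t&b\tr\\ a&M_2\end{smallmatrix}\right)$ fits $\G_2$ and has the same rank as $M_2$. So $\rk M_2\ge\mr(\G_2-v)+1$. Since $\rk(M'-te_{vv})\ge\rk M_1$, the bound follows.
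\end{proof}

\noindent\textbf{Algorithm 2.} Start with a total of zero. While vertices remain, choose a block $\B$ of the current digraph that contains at most one cut vertex.
\begin{itemize}
\item If $\B$ contains no cut vertex, add $\mr(\B)$ to the total and delete $\B$.
\item If $\B$ contains a cut vertex $v$, add $\mr(\B-v)$ to the total and delete $\B-v$. Delete $v$ as well if $\mr(\B)=\mr(\B-v)$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cut}, Algorithm~2 ends with total $\mr(\G)$ after at most $n$ rounds. Every digraph whose min-rank it requests is an induced subdigraph of a block of $\G$. So each request is answered in polynomial time, either by (P1)--(P3) or by Algorithm~1 applied to the restricted tree structure.
\end{proof}

\subsection{An Algorithm to Find a Nested Tree Structure When $\ell=1$}

\begin{theorem}
\label{thm:find}
Fix $k$. Given an undirected graph, one can in polynomial time either find a $(2k+1,1)$-nested tree structure or conclude that the graph is not $(k,1)$-nested.
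\end{theorem}

We use a theorem of Oum and Seymour~\cite{OS07}. Let $\kappa$ be an integer-valued symmetric submodular function on the subsets of $V$, given by an oracle, with $\kappa(\varnothing)=0$. For each constant $w$, one can in polynomial time find a decomposition tree all of whose nodes $X$ satisfy $\kappa(X)\le w$, or decide that there is none.

\begin{proof}
Let $\rho(P,Q)$ be the rank over $\mathbb F_2$ of the submatrix of the adjacency matrix with rows $P$ and columns $Q$. It satisfies the standard inequality (see \cite{OS06})
\begin{equation}
\label{eq:rank}
\rho(P,Q)+\rho(P',Q')\ge\rho(P\cap P',Q\cup Q')+\rho(P\cup P',Q\cap Q').
\end{equation}
Define
\[
\kappa(X)=\min\big\{\,n-|P|-|Q|+(k+1)\rho(P,Q):\ P\subseteq X,\ Q\subseteq\ol X\,\big\}.
\]
This function is symmetric, and $\kappa(\varnothing)=0$. If $(P,Q)$ and $(P',Q')$ are optimal for $X$ and $X'$, then the two pairs on the right of \eqref{eq:rank} are allowed for $X\cap X'$ and $X\cup X'$. So $\kappa$ is submodular. By \eqref{eq:rank} again, the expression being minimized is a submodular function of the set $P\cup(\ol X\setminus Q)$, which ranges over all subsets of $V$. So $\kappa(X)$ can be evaluated in polynomial time \cite{GLS}.

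A binary matrix has rank at most one exactly when its nonzero rows are all equal. Hence a $1$-witness for $X$ of size at most $k$ gives $\kappa(X)\le2k+1$. Conversely, if $\kappa(X)\le2k+1$, then an optimal pair has $\rho(P,Q)\le1$, and $V\setminus(P\cup Q)$ is a $1$-witness of size at most $2k+1$. Now apply the theorem of Oum and Seymour with $w=2k+1$.
\end{proof}

We finish the comparison with \cite{DC}. There, a \emph{$t$-multiplicity tree structure} partitions a graph into induced pieces arranged in a rooted tree. Each non-root piece is joined to its parent by at most $t$ edges, all with the same end in the parent, and there are no other edges between pieces. A \emph{simple} tree structure has $t=1$.

\begin{lemma}
\label{lem:perfect}
Let $v$ be a vertex of degree at most two in a graph $\G$. Suppose that $\HH=\G-v$ is perfect, with independence number $\alpha$. If some clique $C\subseteq N(v)$ meets every maximum independent set of $\HH$, then $\mr(\G)=\alpha$. Otherwise $\mr(\G)=\alpha+1$.
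\end{lemma}
\begin{proof}
Since $\mr(\HH)=\alpha$, these are the only possible values. If $C$ exists, then $\HH-C$ is covered by $\alpha-1$ cliques, so $\G$ is covered by $\alpha$ cliques and $\mr(\G)=\alpha$.

Suppose that $\G$ has an $\alpha$-representation but that no such $C$ exists. Then $N(v)$ meets every maximum independent set of $\HH$, so it consists of two nonadjacent vertices $a$ and $b$. Some maximum independent set of $\HH$ avoids $b$. It contains $a$ and no other neighbor of $v$, so $E_v=E_a$ by Lemma~\ref{lem:rep}. Likewise $E_v=E_b$. This contradicts $E_aE_b=0$.
\end{proof}

\begin{corollary}
\label{cor:free}
Fix $q$, $k$, and $\PP$ satisfying (P1)--(P3). The min-rank over $\fq$ of an undirected graph can be computed in polynomial time, from the graph alone, in each of the following cases.
\begin{enumerate}
\item[(a)] Every block belongs to $\PP$, is $(k,1)$-nested, or has a $(k,1)$-nested complement.
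\item[(b)] The graph has a simple tree structure with pieces in $\PP$ and any number of connectors.
\item[(c)] The graph has a $2$-multiplicity tree structure in which each piece is perfect or $(k,1)$-nested. For $k\ge3$ this allows outerplanar pieces and pieces of order at most $k$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply Theorem~\ref{thm:find} to each block outside $\PP$ and to its complement. This yields a $(2k+1,2)$-nested tree structure of the block, and Theorem~\ref{thm:main} applies. In case (b), each block is a single edge or an induced subgraph of a piece, so (a) applies.

In case (c), each block lies within one piece together with at most one further vertex, which has at most two neighbors in that piece. If the piece is $(k,1)$-nested, then the block is $(k+1,1)$-nested. Otherwise the block is perfect, or becomes perfect when a vertex of degree at most two is deleted. The graphs of this last kind satisfy (P1). They satisfy (P2) and (P3) by Lemma~\ref{lem:perfect}, because perfect graphs can be recognized \cite{CCLSV} and their independence numbers computed \cite{GLS} in polynomial time. So (a) applies again.
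\end{proof}

\section{Min-Ranks of Graphs with Two Channels}
\label{sec:hard}

We now change the labeling rule of Example~\ref{ex:threshold}. A \emph{two-channel layout of range $k$} of a graph is an ordering $v_1,\dots,v_n$ with labels $\mathsf{in}(v),\mathsf{out}(v)\in\{0,1,2\}$ such that, whenever $j-i>k$,
\[
v_i\text{ and }v_j\text{ are adjacent}\iff\mathsf{out}(v_i)=\mathsf{in}(v_j)\ne0.
\]
After the last $k$ vertices of a prefix are deleted, the edges leaving the prefix form at most two disjoint complete bipartite graphs. So the graph has rank-width at most $k+2$, and hence bounded clique-width \cite{OS06}.

\begin{theorem}
\label{thm:hard}
For every prime power $q$ there is a constant $k$ such that the following problem is NP-complete: given an undirected graph $\G$, a two-channel layout of range $k$, and an integer $r$, decide whether $\mr(\G)\le r$.
\end{theorem}

Let $H$ be a bipartite graph with a fixed bipartition. A \emph{blow-up} of $H$ is obtained by replacing each vertex with any number of copies, possibly zero, and adding isolated vertices. A \emph{$(k,H)$-tree structure} of a graph is a decomposition tree in which the bipartite graph across each cut becomes a blow-up of $H$ after at most $k$ vertices are deleted.

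\begin{corollary}
\label{cor:dichotomy}
Fix $q$ and $H$, and consider computing $\mr(\G)$ for an undirected graph given with a $(k,H)$-tree structure. If $H$ has no induced matching with two edges, the problem is polynomial for every fixed $k$. Otherwise it is NP-hard for some fixed $k$.
\end{corollary}
\begin{proof}
In the first case the neighborhoods on each side of $H$ form a chain. So the structure is $(k,|V(H)|)$-nested, and Theorem~\ref{thm:nested} applies. In the second case, the prefixes and singletons of a two-channel layout of range $k$ form a $(k,H)$-tree structure, and Theorem~\ref{thm:hard} applies.
\end{proof}

The proof of Theorem~\ref{thm:hard} has three parts. We first encode 3-SAT by local linear dependence constraints that refer to four global subspaces. We then give a gadget that lets an undirected graph constrain the vectors $u_v$ and $w_v$ separately. Finally, we assemble the graph.

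\subsection{Dependence Systems}

A \emph{dependence system} consists of a positive integer $m$, given in unary, variables $z_1,\dots,z_t$, and a set of constraints $(K,J,R)$. Here $K\ne\varnothing$ and $J$ are disjoint subsets of $[t]$, and $R$ is one of the symbols $0,S_1,S_2,T_1,T_2$. Its \emph{width} is the largest difference between two indices that occur in one constraint.

A \emph{solution} consists of an $\fq$-space $W=S_1\oplus S_2=T_1\oplus T_2$, with all four summands of dimension $m$, and vectors $z_i\in W$. We require that $z_1\in S_1\setminus\{0\}$, and that for each constraint there are coefficients $\lambda_i$ with
\begin{equation}
\label{eq:constraint}
\sum_{i\in K\cup J}\lambda_iz_i\in R,\qquad\lambda_i\ne0\text{ for some }i\in K.
\end{equation}
For $K=\{i\}$, this says that $z_i\in R+\spn{z_j:j\in J}$.

\begin{lemma}
\label{lem:system}
There is a constant $\omega$ such that, for every fixed $q$, it is NP-hard to decide whether a dependence system of width at most $\omega$ has a solution.
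\end{lemma}
\begin{proof}
We describe the system as a straight-line program with a constant number of vector registers. An instruction either guesses a new value for one register or imposes a constraint on the current values. To obtain a system, take a fresh copy of all registers for each instruction. Link consecutive copies $y,y'$ of an unchanged register by $y\in\spn{y'}$ and $y'\in\spn y$. The width is then bounded by a constant. Values are copied only up to nonzero scalars, but this affects no constraint. The variable $z_1$ is the initial value of a register that is never changed.

Let $P$ be the projection onto $T_1$ along $T_2$, and let $Q$ be the projection onto $S_1$ along $S_2$. The three constraints
\[
y'\in T_1,\qquad y\in T_2+\spn{y'},\qquad y'\in T_2+\spn y
\]
hold exactly when $\spn{y'}=\spn{Py}$. The same works for $Q$. So the program can apply $\Theta=QP$ to a register, up to a nonzero scalar.

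Take a 3-SAT formula with at least one clause, and number its variables and their negations by $1,\dots,m$. The program guesses two vectors $g$ and $a$ and keeps them throughout. Put $g_i=\Theta^{i-1}g$. The program first generates $g_1,\dots,g_{m+1}$ one after another, and requires $\spn{g_m}=\spn{z_1}$ and $g_{m+1}=0$. Since $z_1\ne0$, this makes $g_1,\dots,g_m$ linearly independent.

For $C\subseteq[m]$ with $|C|\le3$, a \emph{sweep for $C$} generates $g_1,\dots,g_m$ again and saves the $g_i$ with $i\in C$. It also starts with $y=0$ and, for each $i\notin C$, replaces $y$ by a guessed vector of $\spn{y,g_i}$. The possible final values of $y$ are the vectors of $\spn{g_i:i\notin C}$. The program performs the following tests.
\begin{enumerate}
\item For each clause $C$, it sweeps for $C$ and guesses $h_i\in\spn{g_i}$ for $i\in C$. It requires that the $h_i$ be linearly dependent and that $a\in\spn y+\spn{h_i:i\in C}$.
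\item For each pair $C=\{i,j\}$ of complementary literals, it sweeps for $C$. It requires that a nontrivial combination of $g_i$ and $g_j$ lie in $\spn{a,y}$.
\end{enumerate}
This takes polynomially many instructions and a constant number of registers.

Suppose that the system has a solution. The first test gives $a=\sum_ia_ig_i$ for unique scalars $a_i$. It also forces some $h_i$ to vanish, so every clause contains a literal $i$ with $a_i=0$. By the second test, no two complementary literals both have coefficient zero. So we can make all literals with $a_i=0$ true, and this satisfies the formula.

Conversely, suppose that the formula has a satisfying assignment. Let $W=\fq^m\oplus\fq^m$, with summands $T_1$ and $T_2$. Let $\Delta$ be the shift with $\Delta e_i=e_{i+1}$ for $i<m$ and $\Delta e_m=0$. Put
\[
S_1=\{(\Delta x,x):x\in\fq^m\},\qquad S_2=\{(\Delta x-x,x):x\in\fq^m\}.
\]
These spaces are complementary, and $Q(x,0)=(\Delta x,x)$. Hence $\Theta(\Delta x,x)=(\Delta^2x,\Delta x)$. Take $g=(\Delta e_1,e_1)$, so that $g_i=(\Delta e_i,e_i)$ for $i\le m$ and $g_{m+1}=0$. Take $z_1=g_m$, and let $a$ be the sum of the $g_i$ over the false literals. In each sweep, let $y$ be the part of this sum outside $C$, and let $h_i=a_ig_i$. Then all tests are passed.
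\end{proof}

\subsection{A Rigid Gadget}

Let $\Omega$ be the set of rank-one idempotents in $\fq^{3\times3}$. The orthogonality graph on $\Omega$ goes back to Peeters~\cite{Peeters}, and rigidity results are known for injective orthogonality-preserving maps on idempotents (see \cite{Semrl}). We cannot assume injectivity, so we prove what we need directly.

\begin{lemma}
\label{lem:rigid}
Let $\varphi:\Omega\to\Omega$ send orthogonal pairs to orthogonal pairs and fix $e_{11},e_{22},e_{33}$. Then, for $i\ne j$,
\[
\varphi(e_{ii}+e_{ij})=e_{ii}+\delta_{ij},\qquad\varphi(e_{jj}+e_{ij})=e_{jj}+\delta_{ij},
\]
where either every $\delta_{ij}$ is a nonzero multiple of $e_{ij}$, or every $\delta_{ij}$ is a nonzero multiple of $e_{ji}$.
\end{lemma}
\begin{proof}
\textbf{Step 1: differences.} Three pairwise orthogonal members of $\Omega$ sum to the identity. So, for orthogonal $E$ and $E'$, the sum $\varphi(E)+\varphi(E')=\mathrm{Id}-\varphi(\mathrm{Id}-E-E')$ depends only on $E+E'$.

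Let $Y=uf\tr$ with $u,f\ne0$ and $f\tr u=0$. Call the idempotents $uw\tr$ \emph{left} for $Y$, and the idempotents $u'f\tr$ \emph{right} for $Y$. A left $E=uw\tr$ and a right $E'=u'f\tr$ are orthogonal exactly when $w\tr u'=0$. In that case $E+Y$ and $E'-Y$ are orthogonal too, so
\begin{equation}
\label{eq:diff}
\varphi(E+Y)-\varphi(E)=\varphi(E')-\varphi(E'-Y).
\end{equation}
The bipartite orthogonality graph between left and right idempotents is connected. Indeed, take coordinates with $u=e_1$ and $f=e_2$. Then $w=(1,s,t)\tr$ and $u'=(a,1,b)\tr$ are joined when $a+s+tb=0$. Two vectors $w$ with different values of $t$ have a common neighbor, and every $u'$ has a neighbor.

By \eqref{eq:diff}, the difference $\delta(Y)=\varphi(E+Y)-\varphi(E)$ is therefore the same for all left or right $E$. With $\delta(0)=0$, it follows that $\delta(uf\tr)$ is additive in $f$ and in $u$, on pairs with $f\tr u=0$. Put $\delta_{ij}=\delta(e_{ij})$. This gives the two displayed formulas.

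From now on, $\{i,j,h\}=[3]$. The matrix $\delta_{ij}$ has trace zero. Its row $h$ and column $h$ vanish, because $e_{ii}+e_{ij}$ is orthogonal to $e_{hh}$. Consequently $\delta_{ij}=0$ as soon as its row and column $i$ vanish, or its row and column $j$ vanish.

\smallskip
\textbf{Step 2: directions.} Call $\delta_{ij}$ \emph{direct} if it is a nonzero multiple of $e_{ij}$, and \emph{reversed} if it is a nonzero multiple of $e_{ji}$. Suppose that $\delta_{ij}$ and $\delta_{ih}$ are nonzero. Write
\[
\varphi(e_{ii}+e_{ij}+e_{ih})=e_{ii}+\delta_{ij}+\delta_{ih}=xy\tr.
\]
Then $x_jy_h=x_hy_j=0$. By the end of Step 1, $(x_j,y_j)\ne(0,0)$ and $(x_h,y_h)\ne(0,0)$. Hence $x_j=x_h=0$ or $y_j=y_h=0$. As their traces are zero, $\delta_{ij}$ and $\delta_{ih}$ are both direct in the first case and both reversed in the second. The same argument for $e_{jj}+e_{ij}+e_{hj}$ shows that if $\delta_{ij}$ and $\delta_{hj}$ are nonzero, then they are both direct or both reversed.

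The relation of sharing a first or a second index connects all six pairs $ij$. So it remains to show that no $\delta_{ij}$ is zero.

\smallskip
\textbf{Step 3: nonvanishing.} The matrix
\[
M=\varphi\big((e_h+e_i)(e_h+e_j)\tr\big)=e_{hh}+\delta_{ih}+\delta_{hj}+\delta_{ij}
\]
has rank one. Suppose that $\delta_{ih}=0$ and $\delta_{ij}\ne0$. By Step 2, $\delta_{hj}$ has zero diagonal, so $M_{hh}=1$. Also $M_{ih}=M_{hi}=0$. Therefore row $i$ and column $i$ of $M$ vanish, which forces $\delta_{ij}=0$, a contradiction. So $\delta_{ih}=0$ implies $\delta_{ij}=0$. Symmetrically, $\delta_{hj}=0$ implies $\delta_{ij}=0$. Thus either all six matrices vanish or none does.

The first implication holds in any basis, since we may conjugate the argument and the value of $\varphi$ separately so that the $e_{ii}$ are fixed again. In basis-free form, it says that $\delta(uf\tr)=0$ implies $\delta(u{f'}\tr)=0$ whenever $f$ and $f'$ are independent and $f\tr u={f'}\tr u=0$.

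Suppose that all six matrices vanish. Take $u=e_2-e_1$, $f=e_3$ and $f'=e_1+e_2$. Then $\delta(uf\tr)=\delta_{23}-\delta_{13}=0$, and hence
\[
0=\delta(u{f'}\tr)=\varphi(e_{22}+e_{21})-\varphi(e_{11}+e_{12})=e_{22}-e_{11}.
\]
This contradiction completes the proof.
\end{proof}

\subsection{The Reduction}

Take a dependence system of width at most $\omega$, with parameters $m$ and $t$. We use coordinates $1,\dots,2t+1$, and assign the coordinate $2i+1$ to the variable $z_i$. For $K\subseteq[t]$ put $\widehat K=\{2i+1:i\in K\}$. The graph $\G$ is built as follows.

\paragraph{Vertices.}
The \emph{strip vertices} are the rank-one idempotents $uw\tr$ on these coordinates for which $u$ and $w$ are supported in a common window of three consecutive coordinates. Among them are
\[
\varepsilon=e_{33}+e_{13},\qquad
\eta_j=e_{j-1,j-1}+e_{j-1,j},\qquad
\eta'_j=e_{j-1,j-1}+e_{j,j-1}\qquad(j=3,5,\dots,2t+1).
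\]
A strip vertex $uw\tr\ne\varepsilon$ is \emph{active} if $u$ is nonzero at some odd coordinate or $w(1)\ne0$. All other strip vertices, including $\varepsilon$ and the $\eta_j$, are \emph{inactive}.

There are also four disjoint sets $B_1,B_2,D_1,D_2$ of $m$ vertices each. All of these vertices are new, except that $B_1$ contains the strip vertex $e_{11}$. Put $B=B_1\cup B_2$ and $D=D_1\cup D_2$. Finally, each constraint is a vertex.

\paragraph{Order and labels.}
Group $j$ consists of the strip vertices whose last nonzero row or column has index $j$, followed by the constraints with $\max(\widehat K\cup\widehat J)=j$. The order is
\[
D_1,\quad B_1\setminus\{e_{11}\},\quad\text{groups }1,\dots,2t+1,\quad B_2,\quad D_2.
\]
The labels $(\mathsf{in},\mathsf{out})$ are given in the table, where constraints are listed by their symbol $R$. All remaining vertices have labels $(0,0)$.
\[
\begin{array}{c|c|c||c|c|c|c}
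D_1&B\text{ and active vertices}&D_2&R=S_1&R=S_2&R=T_1&R=T_2\\ \hline
(0,1)&(1,2)&(2,0)&(2,0)&(0,1)&(1,0)&(0,2)
\end{array}
\]

\paragraph{Edges.}
First join each vertex $v$ to every later vertex $v'$ with $\mathsf{out}(v)=\mathsf{in}(v')\ne0$. Then make the following changes.
\begin{enumerate}
\item[(E1)] Join any two distinct strip vertices that are not orthogonal.
\item[(E2)] Join any two constraints that share a variable.
\item[(E3)] Join a constraint $(K,J,R)$ to each strip vertex $uw\tr$ such that $w$ is nonzero somewhere on $\widehat K\cup\widehat J$, or $u$ is nonzero somewhere on $\widehat K$.
\item[(E4)] For $j\in\widehat J$, remove the edge between $(K,J,R)$ and $\eta'_j$, if it is present.
\end{enumerate}
No edge required by (E3) is removed by (E4). Each group has at most $q^6+5\cdot3^{\omega+1}$ vertices, and every change concerns two groups at distance at most $2\omega+2$. So we have a two-channel layout whose range $k$ depends only on $q$.

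The following properties can be read off from the order and the labels.
\begin{enumerate}
\item[(A1)] Two strip vertices are adjacent only through (E1). The set $B$ is independent, and $B\setminus\{e_{11}\}$ has no neighbor among the strip vertices.
\item[(A2)] The set $D$ is independent. Each of its vertices is adjacent to all of $B$ and to all active vertices, and to no inactive vertex.
\item[(A3)] The neighbors of a constraint in $B\cup D$ form the set $B_a$ if $R=S_a$, the set $D_a$ if $R=T_a$, and the empty set if $R=0$.
\item[(A4)] A constraint is adjacent to an inactive vertex only through (E3). A constraint with $R=S_1$ is adjacent to every strip vertex with $w(1)\ne0$.
\end{enumerate}
By (A1), the set $I=B\cup\{e_{jj}:j\in[2t+1]\}$ is independent. Put $r=|I|=2m+2t$. We index the coordinates of $\fq^r$ by $I$, writing $j$ for $e_{jj}$. In particular, coordinate $1$ belongs to $B_1$.

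\begin{lemma}
\label{lem:sound}
If $\mr(\G)\le r$, then the system has a solution.
\end{lemma}
\begin{proof}
Take an $r$-representation, normalized on $I$ as in Lemma~\ref{lem:rep}. By (A1), the strip vertices of a window are represented by idempotents supported in that window. So Lemma~\ref{lem:rigid} applies to each window. Consecutive windows share a vertex $e_{jj}+e_{j,j+1}$, so the same alternative of the lemma holds in all windows. After transposing the whole representation if necessary, it is the first one.

Thus $\eta_j$ is represented by $e_{j-1}(e_{j-1}+\lambda e_j)\tr$, and $\eta'_j$ by $(e_{j-1}+\lambda'e_j)e_{j-1}\tr$, with $\lambda,\lambda'\ne0$. Let $v$ be a constraint or a vertex of $D$. It is not adjacent to $e_{jj}$ for even $j$, so $u_v$ and $w_v$ vanish at the even coordinates. Hence, for odd $j\ge3$,
\begin{equation}
\label{eq:masks}
u_v(j)=0\ \text{ if }\eta_j\notin N(v),\qquad
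w_v(j)=0\ \text{ if }\eta'_j\notin N(v).
\end{equation}

Put $W=\fq^D$, and let $T_a$ consist of the vectors supported on $D_a$. For $i\in I$ put $\zeta_i=(w_d(i))_{d\in D}\in W$. By (A2) and \eqref{eq:masks}, the $2m$ vectors $u_d$, $d\in D$, are supported on $B$. Since $D$ is independent, $(w_d\tr u_{d'})_{d,d'\in D}$ is the identity matrix. So the $u_d$ form a basis of $\fq^B$, and the $\zeta_b$, $b\in B$, form a basis of $W$. Put
\[
S_a=\spn{\zeta_b:b\in B_a},\qquad z_i=\zeta_{2i+1}.
\]
The vertex $\varepsilon$ is represented by $(e_3+\lambda e_1)e_3\tr$ with $\lambda\ne0$, and it has no neighbor in $D$. Hence $z_1=-\lambda\zeta_1\in S_1\setminus\{0\}$.

Now let $c=(K,J,R)$ be a constraint. By (A3), (A4) and \eqref{eq:masks}, the vector $u_c$ is supported on $\widehat K\cup\widehat J$, together with $B_a$ if $R=S_a$. The $d$-th entry of $\sum_{i\in I}u_c(i)\zeta_i$ is $w_d\tr u_c$. By (A3), it vanishes unless $R=T_a$ and $d\in D_a$. In every case,
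\[
\sum_{i\in K\cup J}u_c(2i+1)\,z_i\in R.
\]
By (E4) and \eqref{eq:masks}, $w_c$ vanishes on $\widehat J$. If $R=S_a$, then $w_c\tr u_d=0$ for all $d\in D$, so $w_c$ also vanishes on $B$. Therefore
\[
1=w_c\tr u_c=\sum_{j\in\widehat K}w_c(j)u_c(j).
\]
So $u_c$ is nonzero somewhere on $\widehat K$, and \eqref{eq:constraint} holds.
\end{proof}

\begin{lemma}
\label{lem:complete}
If the system has a solution, then $\mr(\G)\le r$.
\end{lemma}
\begin{proof}
Identify $W$ with $\fq^D$ so that $T_a$ consists of the vectors supported on $D_a$. Choose a basis $(\zeta_b)_{b\in B_a}$ of each $S_a$, with $\zeta_1=-z_1$. Put $\zeta_{2i+1}=z_i$ and $\zeta_{2i}=0$ for $i\in[t]$.

Represent each strip vertex by itself, and each $b\in B$ by $e_{bb}$. For $d\in D$, let $w_d(i)$ be the $d$-th entry of $\zeta_i$. Since $(\zeta_b)_{b\in B}$ is a basis of $W$, we can choose vectors $u_d$ supported on $B$ such that $(w_d\tr u_{d'})_{d,d'\in D}$ is the identity matrix.

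For a constraint $c=(K,J,R)$, take coefficients as in \eqref{eq:constraint}, scaled so that $\lambda_{i_0}=1$ for some $i_0\in K$. If $R=S_a$, write $\sum_i\lambda_iz_i=\sum_{b\in B_a}\nu_b\zeta_b$. All other $\nu_b$ are zero. Put
\[
w_c=e_{2i_0+1},\qquad u_c=\sum_{i\in K\cup J}\lambda_ie_{2i+1}-\sum_{b\in B}\nu_be_b.
\]
Then $w_c\tr u_c=1$.

We check that nonadjacent vertices are orthogonal. This is clear for two vertices of $D$, and for two vertices taken from $B$ and the strip. The remaining cases are as follows.
\begin{itemize}
\item \emph{A vertex $d\in D$ and an inactive vertex $uw\tr$.} Here $w(1)=0$, so $w\tr u_d=0$. Either $u$ is supported on even coordinates, or the vertex is $\varepsilon$ and $u=e_1+e_3$. Since $\zeta_{2i}=0$ and $\zeta_1+\zeta_3=0$, we get $w_d\tr u=0$.
\item \emph{A constraint $c$ and $d\in D$.} We have $w_c\tr u_d=0$. By the choice of $u_c$, the number $w_d\tr u_c$ can be nonzero only if $R=T_a$ and $d\in D_a$. In that case $c$ and $d$ are adjacent.
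\item \emph{A constraint $c$ and $b\in B$.} We have $w_c(b)=0$. Also $u_c(b)\ne0$ only if $R=S_a$ and $b\in B_a$, and then $c$ and $b$ are adjacent.
\item \emph{A constraint $c$ and a nonadjacent strip vertex $uw\tr$.} By (E3), $w_c\tr u=0$ and $w\tr u_c=w(1)u_c(1)$. This product is zero by (A4).
\item \emph{Two nonadjacent constraints $c,c'$.} They share no variable, so $w_c\tr u_{c'}=w_{c'}\tr u_c=0$.
\end{itemize}
So $\G$ has an $r$-representation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
A fitting matrix of rank at most $r$ certifies a positive answer, so the problem is in NP. For fixed $q$, the graph and its layout are built in polynomial time. Lemmas~\ref{lem:system}, \ref{lem:sound} and \ref{lem:complete} give NP-hardness.
\end{proof}

\section{Open Problems}
\label{sec:open}

\noindent\textbf{Open Problem I:} Theorem~\ref{thm:find} covers only undirected graphs with $\ell=1$. Given an arbitrary $(k,\ell)$-nested digraph, can one find in polynomial time a $(k',\ell')$-nested tree structure, where $k'$ and $\ell'$ depend only on $k$ and $\ell$?

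\medskip
\noindent\textbf{Open Problem II:} Can the exponent of $n$ in Theorem~\ref{thm:nested} be made independent of $\ell$? For fixed $\ell$, can the dependence on $k$ be lowered to $q^{O(k^2)}$?

\medskip
\noindent\textbf{Open Problem III:} Graphs of rank-width one are perfect, while the constant in Theorem~\ref{thm:hard} is large. What is the least rank-width at which computing the min-rank over $\fq$ is NP-hard?

\end{document}
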